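# An inexact generalized ADMM with penalty cycles and improved pointwise iteration-complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adona, Gonçalves and Melo proved that their inexact proximal generalized alternating direction method of multipliers (ADMM) finds a $\rho$-approximate solution of the Lagrangian system of a separable linearly constrained convex problem in $\mathcal O(1/\rho^2)$ iterations. Accelerated variants of the ADMM need $\mathcal O(1/\rho)$. We keep their iteration and relative error condition, take the proximal matrix positive definite, add a regularization, and move the penalty parameter in cycles. Whenever the Lagrangian system is solvable, the resulting method needs $\mathcal O(1+d_0/\rho)$ iterations, where $d_0$ is the initial distance to the solution set, and $o(1/\rho)$ on each fixed instance. For arbitrary proper closed convex objectives and almost every right-hand side for which the system is solvable, it needs only $\mathcal O(\rho^{-1/2}\log^2(1/\rho))$ iterations, with an instance-dependent constant. This follows from a general bound governed by the smaller of the primal and dual near-optimal sets. On a class of Hölder smooth problems, the general bound is optimal among deterministic proximal methods, up to a squared logarithm.

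2000 Mathematics Subject Classification: 47H05, 49M27, 90C25, 90C60, 65K10.

Key words: generalized ADMM, relative error criterion, pointwise iteration-complexity, varying penalty, growth condition.

## 1 Introduction

We study the problem
$$\min\{f(x)+g(y): Ax+By=b\},\tag{1}$$
where $f$ and $g$ are proper closed convex functions on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, $A$ and $B$ are matrices, and $b\in\mathbb R^m$. Write $u=(x,y)$, $F(u)=f(x)+g(y)$ and $K=[A\ B]$. After replacing $\mathbb R^m$ by the range of $K$, we may and do assume that $K$ is onto. The Lagrangian system of (1) is $0\in T(z)$, where $z=(u,\gamma)$ and
$$T(u,\gamma)=\big(\partial F(u)-K^*\gamma,\ Ku-b\big).\tag{2}$$
A point $z$ is a *$\rho$-approximate solution with residue $r$* if $r\in T(z)$ and $\|r\|\le\rho$.

Adona, Gonçalves and Melo [2] introduced a version of the generalized ADMM of Eckstein and Bertsekas [9] in which the first subproblem is solved only up to a relative error. Their main pointwise result [2, Theorem 2.5] states that, if the Lagrangian system is solvable, a $\rho$-approximate solution is found in $\mathcal O(1/\rho^2)$ iterations.

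We improve this bound, under the same solvability assumption and for the same notion of approximate solution, by placing their iteration inside an outer scheme. Let $R>0$ bound the distance from the initial point to a solution. Let $\omega$ be the smallest of three numbers: $R$, the radius of the set of primal points with gap at most $R\rho$, and the corresponding radius for multipliers (see (11)). We show that the total number of ADMM iterations is
$$\mathcal O\left(\Big(1+\frac{\omega}{\rho}\Big)\log^2\Big(2+\frac{R}{\omega+\rho}\Big)\right).$$
The method knows neither $R$ nor $\omega$. It has all of the following guarantees at once.

- On every instance with a solvable Lagrangian system, it needs $\mathcal O(1+R/\rho)$ iterations, and $o(1/\rho)$ as $\rho\downarrow0$.
- For all $f,g,A,B$ and almost every $b$ for which the system is solvable, it needs $\mathcal O(\rho^{-1/2}\log^2(1/\rho))$ iterations. The constant depends on the instance. No smoothness or strong convexity is assumed.
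- If either the primal or the dual gap grows with order $1/\theta$ around a single point, where $\theta\in(0,1]$, it needs $\mathcal O(\rho^{\theta-1}\log^2(1/\rho))$ iterations.
- If $A$ is onto and $\nabla f$ is $\nu$-Hölder continuous, where $\nu\in(0,1]$, it needs $\mathcal O(\rho^{-1/(1+\nu)}\log^2(1/\rho))$ iterations. No deterministic proximal method has a dimension-free bound with a better exponent.

**Previous related works.** Later relative-error variants of the ADMM [3, 5] retain the pointwise order $1/\rho^2$. With exact subproblems, regularization gives $\mathcal O(\rho^{-1}\log(1/\rho))$ [10], and acceleration gives $\mathcal O(1/\rho)$ [12, 16] and $o(1/\rho)$ [16]. The order $1/\rho$ was extended in [19] to an inexact ADMM with decaying absolute tolerances. It is also attained for monotone inclusions by the relative-error framework of [11]. Chen et al. [8] show that it cannot be improved uniformly by linear-span methods built on a linearized ADMM map. Our bound retains this order in the worst case and nearly halves the exponent for almost every $b$.

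The closest work on penalty variation is that of Xu, Liu, Lin and Yang [18]. Under primal growth, possibly around a set of solutions, they reach *objective error* $\varepsilon$ in $\mathcal O(\varepsilon^{\theta-1})$ iterations, up to a logarithm. The usual conversion of a gap $\varepsilon$ into a residue gives only $\sqrt\varepsilon$. We avoid this loss by bringing the penalty back gradually to its initial value.

Several of our tools come from earlier work. Regularizing the ADMM is the idea of [10]. Geometrically increasing regularization appears in [4, 13], and [13] obtains the order $\rho^{-1/2}$, without logarithms, for gradient norms in smooth convex minimization. Scheduled searches over unknown constants are used in [1]. The generic regularity in Section 3.2 is a known property of convex functions, related to Alexandrov's theorem and the dimension estimates of [7]. Our lower bound adapts the split chain and resisting oracle of [17].

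**Organization of the paper.** Section 2 presents the method and its general bound. Section 3 treats growth conditions, generic right-hand sides and the lower bound. Section 4 concludes. The appendix proves a proposition on the inner iterations.

## 2 Inexact proximal $\mathcal G$-ADMM with penalty cycles

Fix $\beta>0$, $\tau_1,\tau_2\in[0,1)$, $\alpha\in(0,2-\tau_1)$ and a symmetric positive definite matrix $H$. These are the parameters of [2], except that $H$ may be singular there. Let
$$M=\begin{bmatrix}\frac1\beta I&0&0\\0&H+\frac\beta\alpha B^*B&\frac{1-\alpha}\alpha B^*\\0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I\end{bmatrix}.\tag{3}$$
This matrix is positive definite, since
$$\|z\|_M^2:=\langle Mz,z\rangle=\frac{\|x\|^2}\beta+\|y\|_H^2+\frac{\|\beta By+(1-\alpha)\gamma\|^2}{\alpha\beta}+\frac{2-\alpha}{\beta}\|\gamma\|^2.$$
Choose $\kappa\ge1$ such that
$$\kappa^{-1}I\preceq M\preceq\kappa I,\qquad \min\Big\{\frac{1-\tau_2}\beta,\ \lambda_{\min}(H),\ \frac{2-\alpha-\tau_1}\beta\Big\}\ge\frac1\kappa.\tag{4}$$
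Such a $\kappa$ can be computed from the parameters and an upper bound on $\|B\|$. Throughout, $C$ denotes constants that depend only on $\kappa$.

**Basic step** at $z=(x,y,\gamma)$, with scale $t>0$ and shift $e=(e_x,e_y,e_\gamma)$.

1. Find $(\tilde x,v)$ such that, with $\tilde\gamma=\gamma-\beta(A\tilde x+By-b+e_\gamma)$,
$$v\in t\,\partial f(\tilde x)+e_x-A^*\tilde\gamma,\qquad\|\tilde x-x+\beta v\|^2\le\tau_1\|\tilde\gamma-\gamma\|^2+\tau_2\|\tilde x-x\|^2.\tag{5}$$
2. Let $y^+$ be the minimizer over $y'$ of
$$t\,g(y')+\langle e_y-B^*\gamma,y'\rangle+\frac\beta2\|\alpha(A\tilde x+By-b+e_\gamma)+B(y'-y)\|^2+\frac12\|y'-y\|_H^2.\tag{6}$$
3. Output $\tilde z=(\tilde x,y^+,\tilde\gamma)$ and $z^+=(x^+,y^+,\gamma^+)$, where
$$x^+=x-\beta v,\qquad\gamma^+=\gamma+\alpha(\tilde\gamma-\gamma)-\beta B(y^+-y).\tag{7}$$

For $t>0$, let $S_t(u,\gamma)=(u,t\gamma)$. We measure points $z$ and residues $r=(r_u,r_\gamma)$ by
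$$\|z\|_t=\frac{\|(u,t\gamma)\|}{\max\{1,t\}},\qquad |r|_t=\frac{\|(t\,r_u,r_\gamma)\|}{\max\{1,t\}}.\tag{8}$$

**Procedure** $\operatorname{Prox}(\bar z;\lambda,t,\delta)$. Set $\zeta_0=S_t\bar z$ and $n=\lceil2\kappa\lambda\ln(\kappa/\delta)\rceil$. For $i=1,\dots,n$, let $\zeta_i$ be the output $z^+$ of a basic step at $\zeta_{i-1}$ with scale $t$ and shift $(\zeta_{i-1}-\zeta_0)/\lambda$. Return $S_t^{-1}\zeta_n$.

---

**Algorithm 1** (Inexact proximal $\mathcal G$-ADMM with penalty cycles)

**Input:** $z_0$ and $\rho>0$. Set $\bar\varepsilon=\rho/(18\kappa^2)$.

In round $q=0,1,2,\dots$, run $\operatorname{Cycle}(q-3i,4^i,\sigma)$ for all $i=0,\dots,\lfloor q/3\rfloor$ and $\sigma\in\{-1,1\}$. Stop as soon as a cycle returns a pair $(\tilde z,r)$ with $\|r\|\le\rho$.

$\operatorname{Cycle}(\ell,h,\sigma)$: start from $z_0$, with $\lambda=\kappa2^\ell$ and $\delta=1/(16h^2)$.

1. For $j=0,\dots,h$, set $t_j=2^{\sigma j}$ and $z_{j+1}=\operatorname{Prox}(z_j;\lambda,t_j,\delta)$. Leave the loop at the first index $j=k$ such that
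$$\|z_{j+1}-z_j\|_{t_j}\le\lambda\bar\varepsilon.\tag{9}$$
If there is none, abandon the cycle.
2. For $j=k+1,\dots,2k$, set $t_j=2^{\sigma(2k-j)}$ and $z_{j+1}=\operatorname{Prox}(z_j;\lambda,t_j,\delta)$.
3. For $i=1,\dots,\ell$, set $z_{2k+i+1}=\operatorname{Prox}(z_{2k+i};2^{-i}\lambda,1,2^{-i-2})$.
4. Take a basic step at $z=z_{2k+\ell+1}$ with $t=1$ and $e=0$. Return $\tilde z$ and $r=M(z-z^+)$.

---

A basic step is one iteration of [2, Algorithm 1] for the objective $tF$ plus a linear term, with right-hand side $b-e_\gamma$. Condition (5) is therefore the error condition of [2], with fixed tolerances, and the exact solution of the first proximal subproblem satisfies it. Multiplying the objective by $t$ amounts to dividing the penalty and proximal terms by $t$. Thus Step 1 moves the penalty away from its initial value, and Step 2 brings it back. Steps 3 and 4 produce an explicit residue.

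**Assumption 1.** The set $\Omega^*=T^{-1}(0)$ is nonempty.

Let $d_0=\operatorname{dist}(z_0,\Omega^*)$. Let $N(\rho)$ be the supremum, over all admissible choices in (5), of the total number of basic steps of Algorithm 1. This includes the steps of unsuccessful cycles. As in [2], the work needed to satisfy (5) is not counted.

Fix $z^*=(u^*,\gamma^*)\in\Omega^*$ and $R>0$ with $R\ge\|z_0-z^*\|$. With $\mathcal L(u,\gamma)=F(u)-\langle\gamma,Ku-b\rangle$, define the primal and dual gaps
$$P(u)=\max_{\|\gamma-\gamma^*\|\le R}\mathcal L(u,\gamma)-F(u^*),\qquad Q(\gamma)=F(u^*)-\min_{\|u-u^*\|\le R}\mathcal L(u,\gamma).\tag{10}$$
Both are convex. Since $\mathcal L(u^*,\gamma)=F(u^*)\le\mathcal L(u,\gamma^*)$ for all $u$ and $\gamma$, they are nonnegative and $P(u^*)=Q(\gamma^*)=0$. Set
$$\omega_P=\sup_{P(u)\le R\rho}\|u-u^*\|,\qquad\omega_Q=\sup_{Q(\gamma)\le R\rho}\|\gamma-\gamma^*\|,\qquad\omega=\min\{R,\omega_P,\omega_Q\}.\tag{11}$$

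Let $T_t$ be the operator (2) with $F$ replaced by $tF$. It is maximal monotone, so $(I+\lambda T_t)^{-1}$ is everywhere defined and firmly nonexpansive [6, Chapter 23]. Put $J_{\lambda,t}=S_t^{-1}(I+\lambda T_t)^{-1}S_t$. The point $p=J_{\lambda,t}z$ has an associated residue $r\in T(p)$ with
$$z-p=\lambda\,(t\,r_u,\ r_\gamma/t),\qquad\|z-p\|_t=\lambda|r|_t.\tag{12}$$
Moreover, for all $\hat z\in\Omega^*$ and $r'\in T(z')$,
$$\|p-\hat z\|_t^2+\|z-p\|_t^2\le\|z-\hat z\|_t^2,\tag{13}$$
$$\|z-p\|_t\le\|z-z'\|_t+\lambda|r'|_t.\tag{14}$$
Inequality (13) is firm nonexpansiveness. Inequality (14) holds because $I-J_{\lambda,t}$ and $J_{\lambda,t}$ are nonexpansive in $\|\cdot\|_t$, and $z'=J_{\lambda,t}(z'+\lambda(t\,r_u',r_\gamma'/t))$.

The following proposition is proved in Appendix A.

**Proposition 2.1.**

*a) If $\lambda\ge\kappa$, $t>0$ and $\delta\in(0,1)$, then*
$$\|\operatorname{Prox}(\bar z;\lambda,t,\delta)-J_{\lambda,t}\bar z\|_t\le\delta\|\bar z-J_{\lambda,t}\bar z\|_t.$$

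*b) For a basic step at $z$ with $t=1$ and $e=0$, the vector $r=M(z-z^+)$ satisfies $r\in T(\tilde z)$ and $\|r\|\le2\kappa\|z-J_{\kappa,1}z\|$.*

We say that a cycle *succeeds* if it returns $r$ with $\|r\|\le\rho$. By part (b), it has then found a $\rho$-approximate solution.

Within a cycle, let $(\lambda_j,t_j,\delta_j)$ be the parameters of the call to Prox at $z_j$. Let $p_j=J_{\lambda_j,t_j}z_j$, let $r_j\in T(p_j)$ be the residue in (12), and put $\varepsilon_j=|r_j|_{t_j}$. Proposition 2.1(a) and (14) give
$$\|z_{j+1}-p_j\|_{t_j}\le\delta_j\lambda_j\varepsilon_j,\qquad\varepsilon_{j+1}\le|r_j|_{t_{j+1}}+\frac{\|z_{j+1}-p_j\|_{t_{j+1}}}{\lambda_{j+1}}.\tag{15}$$
The left-hand side of (9) thus lies between $(1-\delta)\lambda\varepsilon_j$ and $(1+\delta)\lambda\varepsilon_j$. Consequently,
$$\varepsilon_j\le\tfrac{16}{15}\bar\varepsilon\ \text{ if (9) holds},\qquad\varepsilon_j>\tfrac12\bar\varepsilon\ \text{ if (9) fails}.\tag{16}$$
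Both norms in (8) change by a factor of at most two between consecutive calls. Hence, if $k\ge1$,
$$\varepsilon_{k+1}\le2(1+\delta)\varepsilon_k\le\tfrac{34}{15}\bar\varepsilon.\tag{17}$$

**Lemma 2.2.** *A cycle that is not abandoned succeeds if $\varepsilon_{2k}\le3\bar\varepsilon$. In particular, it succeeds if $k\le1$.*

*Proof.* For $2k\le j<2k+\ell$ we have $t_j=t_{j+1}=1$ and $\lambda_{j+1}=\lambda_j/2$. So (15) gives $\varepsilon_{j+1}\le(1+2\delta_j)\varepsilon_j$. Since $\lambda_{2k+\ell}=\kappa$, relations (14) and (15) show that the point $z$ of Step 4 satisfies
$$\|z-J_{\kappa,1}z\|\le\kappa(1+\delta_{2k+\ell})\varepsilon_{2k+\ell}.$$
As $\delta_{2k+i}\le2^{-i-2}$ for $0\le i\le\ell$, we have $\prod_{i=0}^\ell(1+2\delta_{2k+i})\le\exp(1)<3$. Proposition 2.1(b) now gives $\|r\|\le6\kappa^2\varepsilon_{2k}\le\rho$. The last assertion follows from (16) and (17). □

The next lemma is the main step. It shows that only the smaller of $\omega_P$ and $\omega_Q$ matters.

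**Lemma 2.3.** *Suppose that $\lambda=\kappa2^\ell$ and $h$ satisfy*
$$\lambda\bar\varepsilon\ge8\sqrt h\,\omega,\qquad2^h\lambda\bar\varepsilon\ge4R.\tag{18}$$
*Then $\operatorname{Cycle}(\ell,h,\sigma)$ succeeds for at least one $\sigma\in\{-1,1\}$.*

*Proof.* If $\omega=R$, then (13) gives $\varepsilon_0\le R/\lambda\le\bar\varepsilon/2$. Hence $k=0$, and Lemma 2.2 applies. Otherwise, choose $\sigma$ and relabel the two blocks as follows.

- If $\omega=\omega_Q$, take $\sigma=1$, $a(z)=u-u^*$, $c(z)=\gamma-\gamma^*$, $(r^a,r^c)=(r_u,r_\gamma)$ and $G(z)=Q(\gamma)$.
- If not, then $\omega=\omega_P$. Take $\sigma=-1$, $a(z)=\gamma-\gamma^*$, $c(z)=u-u^*$, $(r^a,r^c)=(r_\gamma,r_u)$ and $G(z)=P(u)$.

We consider only the calls in Steps 1 and 2. Put $s_j=\min\{t_j,1/t_j\}$. This number is halved between calls in Step 1 and doubled before each call in Step 2. In both cases above, (8) and (12) become
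$$\|z-z^*\|_{t_j}=\|(s_ja(z),c(z))\|,\qquad|r|_{t_j}=\|(r^a,s_jr^c)\|,\qquad\lambda s_jr_j^c=c(z_j)-c(p_j).\tag{19}$$
Define $R_j=\|(a(z_j),c(z_j)/s_j)\|$. Then $R_0\le R$, and (13) yields
$$\|(a(p_j),c(p_j)/s_j)\|\le R_j,\qquad\lambda\varepsilon_j\le s_jR_j.\tag{20}$$

*A bound on $c(p_j)$.* Let $r\in T(u,\gamma)$, so that $r_u\in\partial_u\mathcal L(u,\gamma)$ and $r_\gamma=Ku-b$. For all $u'$ and $\gamma'$,
$$\mathcal L(u',\gamma)\ge\mathcal L(u,\gamma)+\langle r_u,u'-u\rangle\ge F(u^*)-\langle\gamma-\gamma^*,r_\gamma\rangle+\langle r_u,u'-u\rangle,$$
$$\mathcal L(u,\gamma')=\mathcal L(u,\gamma)-\langle\gamma'-\gamma,r_\gamma\rangle\le F(u^*)+\langle r_u,u-u^*\rangle-\langle\gamma'-\gamma,r_\gamma\rangle.$$
In either case it follows that
$$G(z)\le(R+\|a(z)\|)\|r^a\|+\|c(z)\|\|r^c\|.$$
By the Cauchy–Schwarz inequality and (20), $G(p_j)\le(R+R_j)\varepsilon_j$.

Next, $\|c(z)\|\le\omega\max\{1,G(z)/(R\rho)\}$ whenever $G(z)$ is finite. For $G(z)\le R\rho$ this is (11). For $G(z)>R\rho$, apply (11) to $z^*+(R\rho/G(z))(z-z^*)$, at which $G\le R\rho$ by convexity. Since $\rho\ge18\bar\varepsilon$, we conclude that
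$$R_j\le2R\quad\Longrightarrow\quad\|c(p_j)\|\le\omega\max\Big\{1,\frac{\varepsilon_j}{6\bar\varepsilon}\Big\}.\tag{21}$$

*A bound on $R_j$.* We show by induction that $R_{j+1}\le(1+\frac1{4h})R_j$ for consecutive calls. There are at most $2h$ such transitions, so the induction also maintains $R_j\le\exp(1/2)R<2R$.

Suppose first that $s_{j+1}=s_j/2$. Then (9) failed at $j$, so (16) and (21) give $\|c(p_j)\|\le2\omega\varepsilon_j/\bar\varepsilon$. By (20) and (18),
$$\frac{\|c(p_j)\|}{s_j}\le\frac{2\omega R_j}{\lambda\bar\varepsilon}\le\frac{R_j}{4\sqrt h}.$$
The triangle inequality, (15) and (20) now give
$$R_{j+1}\le\Big(R_j^2+\frac{3\|c(p_j)\|^2}{s_j^2}\Big)^{1/2}+2\delta R_j\le\Big(1+\frac3{32h}+\frac1{8h}\Big)R_j\le\Big(1+\frac1{4h}\Big)R_j.$$
Suppose instead that $s_{j+1}=2s_j$. Since $\|(a,c/s)\|$ is nonincreasing in $s$, relations (15) and (20) give $R_{j+1}\le(1+\delta)R_j$. This completes the induction.

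If Step 1 reaches $j=h$, then (20) and (18) give $\varepsilon_h\le2^{1-h}R/\lambda\le\bar\varepsilon/2$, so (9) holds. Hence the cycle is not abandoned.

*The residue in Step 2.* By Lemma 2.2 we may assume $k\ge2$. For $k\le j<2k$, put $\chi_j=s_j\|r_j^c\|$. From (15) and (19),
$$\varepsilon_{j+1}\le(\varepsilon_j^2+3\chi_j^2)^{1/2}+2\delta\varepsilon_j\le(1+2\delta)(\varepsilon_j^2+3\chi_j^2)^{1/2}.\tag{22}$$
We show that $\varepsilon_j\le3\bar\varepsilon$ for $k\le j\le2k$. This holds for $j=k$ and $j=k+1$ by (16) and (17). Suppose it holds up to some $j$ with $k+1\le j<2k$. Then (21) gives $\|c(p_i)\|\le\omega$ for $k\le i\le j$. For $k+1\le i\le j$, the last identity in (19) therefore yields
$$\chi_i\le\frac{\|c(z_i)-c(p_{i-1})\|+\|c(p_{i-1})\|+\|c(p_i)\|}\lambda\le3\delta\bar\varepsilon+\frac{2\omega}\lambda\le\frac{\bar\varepsilon}{2\sqrt h}.$$
Starting from (17) and applying (22) at most $h$ times, we obtain
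$$\varepsilon_{j+1}^2\le(1+2\delta)^{2h}\Big[\Big(\frac{34}{15}\Big)^2+\frac34\Big]\bar\varepsilon^2\le6\exp(1/4)\,\bar\varepsilon^2<9\bar\varepsilon^2.$$
Thus $\varepsilon_{2k}\le3\bar\varepsilon$, and Lemma 2.2 applies. □

We can now prove the main result.

**Theorem 2.4.** *Under Assumption 1, Algorithm 1 stops with a $\rho$-approximate solution and its residue. Moreover:*

*a) for every $z^*\in\Omega^*$ and every $R>0$ with $R\ge\|z_0-z^*\|$, with $\omega$ as in (11),*
$$N(\rho)\le C\Big(1+\frac\omega\rho\Big)\log_2^2\Big(2+\frac R{\omega+\rho}\Big);$$

*b) $N(\rho)\le C(1+d_0/\rho)$;*

*c) $\rho N(\rho)\to0$ as $\rho\downarrow0$.*

*Proof.* The number of basic steps in $\operatorname{Cycle}(\ell,h,\sigma)$ is at most
$$(2h+1)\lceil2\kappa\lambda\ln(16\kappa h^2)\rceil+\sum_{i=1}^\ell\lceil2\kappa2^{-i}\lambda\ln(2^{i+2}\kappa)\rceil+1\le C2^\ell h(1+\ln h).$$
Hence round $q$ costs at most a constant times $\sum_{i\ge0}2^{q-3i}4^i(1+i)=4\cdot2^q$. A cycle with $h=4^i$ is run in round $\ell+3i$. Summing over the rounds up to this one, we see that if such a cycle is guaranteed to succeed, then
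$$N(\rho)\le C\,2^\ell h^{3/2}.\tag{23}$$

(a) Put $W=\omega+\rho$. Let $h$ be the least power of $4$ with $h\ge\log_2(2+R/W)$, so that $h<4\log_2(2+R/W)$. Let $\ell\ge0$ be the least integer with $\kappa2^\ell\bar\varepsilon\ge8\sqrt h\,W$. Then $\ell\ge1$, and minimality gives $2^\ell\le288\kappa\sqrt h\,W/\rho$. Both inequalities in (18) hold, the second because $2^h\ge R/W$. Lemma 2.3 and (23) give $N(\rho)\le Ch^2W/\rho$. This proves termination and (a).

(b) The function $\log_2^2(2+s)/(1+s)$ is bounded for $s\ge0$. Therefore (a) gives $N(\rho)\le C(W+R)/\rho\le C(1+2R/\rho)$. Take $z^*$ nearest to $z_0$ and let $R\downarrow d_0$.

(c) By (b) we may assume $d_0>0$. By (13), the points $J_{\lambda,1}z_0$ are bounded and have residues of norm at most $d_0/\lambda$. Since $T$ has a closed graph, $\operatorname{dist}(J_{\lambda,1}z_0,\Omega^*)\to0$ as $\lambda\to\infty$.

Fix $h=4^i$, and let $\ell\ge0$ be the least integer for which $\lambda\bar\varepsilon\ge d_0/(4h^2)$. Then $\lambda\to\infty$ as $\rho\downarrow0$. For small $\rho$ we thus have $2^\ell\le9\kappa d_0/(h^2\rho)$ and, by (15),
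$$\operatorname{dist}(z_1,\Omega^*)\le\operatorname{dist}(p_0,\Omega^*)+\delta d_0\le2\delta d_0=\frac{d_0}{8h^2}.$$
If (9) fails at $j=0$, then (13) and $\|\cdot\|_t\le\|\cdot\|$ give $\varepsilon_1\le\operatorname{dist}(z_1,\Omega^*)/\lambda\le\bar\varepsilon/2$. Hence $k\le1$, and the cycle succeeds by Lemma 2.2. By (23), $\limsup_{\rho\downarrow0}\rho N(\rho)\le Cd_0/\sqrt h$. Letting $h\to\infty$ proves (c). □

## 3 Consequences and sharpness

We now estimate $\omega$, first under growth or smoothness conditions and then for generic $b$. We end with a lower bound.

### 3.1 One-sided growth and Hölder smoothness

In this subsection, Assumption 1 holds and $z^*$ and $R$ are as in Theorem 2.4.

**Corollary 3.1.** *Let $\theta\in(0,1]$ and $\mu>0$. Suppose that $P(u)\ge\mu\|u-u^*\|^{1/\theta}$ near $u^*$, or that $Q(\gamma)\ge\mu\|\gamma-\gamma^*\|^{1/\theta}$ near $\gamma^*$. Then $N(\rho)=\mathcal O(\rho^{\theta-1}\log^2(1/\rho))$ as $\rho\downarrow0$.*

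*Proof.* The relevant sublevel set in (11) is convex and contains $u^*$ or $\gamma^*$, respectively. For small $\rho$, the local growth condition therefore bounds its radius by $(R\rho/\mu)^\theta$. Apply Theorem 2.4(a). □

The dual radius can be bounded by perturbing the constraint.

**Lemma 3.2.** *Let $\nu\in(0,1]$ and $\Lambda,\bar w>0$. Suppose that for every $w\in\mathbb R^m$ with $\|w\|\le\bar w$ there is a point $u$ with*
$$Ku=b+w,\qquad\|u-u^*\|\le R,\qquad F(u)\le F(u^*)+\langle\gamma^*,w\rangle+\Lambda\|w\|^{1+\nu}.\tag{24}$$
*Then, whenever $R\rho\le\Lambda\bar w^{1+\nu}$,*
$$N(\rho)\le C\Big[1+\Big(\frac{\Lambda R^\nu}\rho\Big)^{1/(1+\nu)}\Big]\log_2^2\Big(2+\frac R\rho\Big).\tag{25}$$

*Proof.* Inserting the point $u$ of (24) into (10) gives
$$Q(\gamma)\ge\langle\gamma-\gamma^*,w\rangle-\Lambda\|w\|^{1+\nu}.$$
Let $Q(\gamma)\le R\rho$ and $\gamma\ne\gamma^*$. Take $w$ in the direction of $\gamma-\gamma^*$, with length $s=(R\rho/\Lambda)^{1/(1+\nu)}\le\bar w$. Then $s\|\gamma-\gamma^*\|\le2R\rho$. Hence $\omega_Q/\rho\le2(\Lambda R^\nu/\rho)^{1/(1+\nu)}$, and Theorem 2.4(a) applies. □

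**Corollary 3.3.** *Suppose that $A$ is onto, with pseudoinverse $A^\dagger$. Suppose also that $f$ is differentiable with $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$, where $L>0$ and $\nu\in(0,1]$. Then (25) holds with $\Lambda=L\|A^\dagger\|^{1+\nu}$ for all $\rho\le LR^\nu$.*

*Proof.* Since $\nabla f(x^*)=A^*\gamma^*$, the point $u=(x^*+A^\dagger w,y^*)$ satisfies (24) for $\|w\|\le\bar w:=R/\|A^\dagger\|$. □

### 3.2 Almost every right-hand side

We next show that (24) holds for most $b$, whatever $f$ and $g$ are. Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure, and let $\mathbb B(b,s)$ be the closed ball with center $b$ and radius $s$. We use two classical facts.

- If $\mu$ is a Radon measure on $\mathbb R^m$ and $\limsup_{s\downarrow0}(2s)^{-d}\mu(\mathbb B(b,s))\ge\tau>0$ for all $b\in S$, then $\mu(S)\ge\tau\mathcal H^d(S)$ [14, Theorem 6.9]. Applying this locally, the points at which the upper limit is infinite form an $\mathcal H^d$-null set.
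- The distributional Laplacian $\mu$ of a finite convex function $\varphi$ on an open convex set is a nonnegative Radon measure. If this set contains $\mathbb B(0,s)$, the mean of $\varphi$ on the sphere of radius $s$ is
$$\varphi(0)+\frac1{|\mathbb S^{m-1}|}\int_0^s\tau^{1-m}\mu(\mathbb B(0,\tau))\,d\tau.\tag{26}$$
This is Jensen's formula, which follows from the divergence theorem and mollification.

**Theorem 3.4.** *Fix proper closed convex $f$ and $g$, matrices $A$ and $B$ with $[A\ B]$ onto $\mathbb R^m$, and $\nu\in(0,1]$. There is a set $Z_\nu\subset\mathbb R^m$ with $\mathcal H^{m-1+\nu}(Z_\nu)=0$ such that, for every $b\notin Z_\nu$ satisfying Assumption 1 and every $z_0$,*
$$N(\rho)=\mathcal O\big(\rho^{-1/(1+\nu)}\log^2(1/\rho)\big)\qquad\text{as }\rho\downarrow0.$$
*The constant depends on the instance, $\nu$, $z_0$ and $\kappa$. In particular, $N(\rho)=\mathcal O(\rho^{-1/2}\log^2(1/\rho))$ for Lebesgue almost every $b$ satisfying Assumption 1.*

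*Proof.* Put $d=m-1+\nu$. For each integer $n\ge1$, define
$$V_n(b)=\inf\{F(u):Ku=b,\ \|u\|\le n\}.$$
This function is convex and never equals $-\infty$, and the infimum is attained when it is finite. Its domain is bounded and convex. The boundary of the domain therefore has finite $\mathcal H^{m-1}$ measure, and so is $\mathcal H^d$-null.

Let $\mu_n$ be the Laplacian of $V_n$ on the interior of its domain. By the first fact, the interior points $b$ with
$$\limsup_{s\downarrow0}s^{-d}\mu_n(\mathbb B(b,s))=\infty$$
also form an $\mathcal H^d$-null set. Let $Z_\nu$ be the union of these two sets over all $n$.

Take $b\notin Z_\nu$ with a solution $(u^*,\gamma^*)$ of the Lagrangian system, and fix $n\ge\max\{1,\|u^*\|\}$. Then $V_n(b)=F(u^*)$ is finite, so $b$ is an interior point of the domain of $V_n$. Moreover, $\mu_n(\mathbb B(b,s))=\mathcal O(s^d)$ as $s\downarrow0$. The function
$$\varphi(w)=V_n(b+w)-F(u^*)-\langle\gamma^*,w\rangle$$
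is convex and vanishes at $0$. It is nonnegative because $\mathcal L(\cdot,\gamma^*)\ge F(u^*)$.

By (26), the mean of $\varphi$ on the sphere of radius $s$ is $\mathcal O(s^{1+\nu})$. The same is then true of its mean on $\mathbb B(0,s)$. If $\|w\|=s$ is small, convexity bounds $\varphi(w)$ by the mean of $\varphi$ on $\mathbb B(w,s)$. Since $\varphi\ge0$, this is at most $2^m$ times its mean on $\mathbb B(0,2s)$. Hence $\varphi(w)\le\Lambda\|w\|^{1+\nu}$ for some $\Lambda>0$ and all small $w$.

A minimizer in the definition of $V_n(b+w)$ now satisfies (24) with $R=\max\{2n,\|z_0-z^*\|\}$. Lemma 3.2 gives the bound. The last assertion is the case $\nu=1$. □

**Remark 3.5.** A generic $b$ does not give this rate to the method of [2]. Take $f(x)=x^q/q$ on $\mathbb R$ with $q\ge4$ even, $g=0$, $A=0$, $B=1$ and $x_0=1$. With exact subproblems, that method gives $x_{j-1}-x_j=\beta x_j^{q-1}$ for every $b$, and its residue has norm at least $x_j^{q-1}$. By the mean value theorem, $x_j^{2-q}-x_{j-1}^{2-q}\le(q-2)\beta$. It therefore needs $\Omega(\rho^{-(q-2)/(q-1)})$ iterations, and this exponent tends to $1$ as $q\to\infty$.

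### 3.3 A lower bound

Fix $\nu\in(0,1]$. Let $\mathcal C_\nu$ be the class of problems (1), in any dimension, such that:

- $A=-I$, $B=I$ and $b=0$;
- $\nabla f$ and $\nabla g$ are $\nu$-Hölder continuous with constant $3$;
- some $z^*\in\Omega^*$ has $\|z^*\|\le2$.

A *query* consists of a point $v$ and a number $s>0$. It returns the values and gradients of $f$ and $g$ at $v$, together with $\operatorname{prox}_{sf}(v)$ and $\operatorname{prox}_{sg}(v)$.

With $z_0=0$, $H=I$ and exact subproblems, a basic step uses two queries. By Corollary 3.3, Algorithm 1 then needs $\mathcal O(\rho^{-1/(1+\nu)}\log^2(1/\rho))$ queries, uniformly on $\mathcal C_\nu$. The next result shows that this is optimal up to the logarithmic factor.

**Theorem 3.6.** *For every $k\ge1$ and every deterministic method that accesses $f$ and $g$ through at most $k$ queries, there is a problem in $\mathcal C_\nu$ on which the residue $r$ of its output satisfies*
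$$\|r\|\ge\tfrac12(k+3)^{-(1+\nu)}.$$

*Proof.* We may assume that exactly $k$ queries are made. Let $n\in\{k+2,k+3\}$ be even. For $\xi\in\mathbb R^n$, define
$$E_1\xi=(\xi_1-\xi_2,\ \xi_3-\xi_4,\ \dots,\ \xi_{n-1}-\xi_n),\qquad E_2\xi=(\xi_2-\xi_3,\ \dots,\ \xi_{n-2}-\xi_{n-1},\ \xi_n).$$
Put $\psi(w)=\|w\|^{1+\nu}/(1+\nu)$, $\eta=1/(2n)$ and $c=\eta^\nu\sqrt{2/n}$, and let
$$f_0(\xi)=\psi(E_1\xi)-c\,\xi_1,\qquad g_0(\xi)=\psi(E_2\xi).$$
For a matrix $U\in\mathbb R^{2n\times n}$ with orthonormal columns $U_1,\dots,U_n$, set $f=f_0\circ U^*$ and $g=g_0\circ U^*$.

We first check that this problem lies in $\mathcal C_\nu$. The map $\nabla\psi$ is $\nu$-Hölder with constant $2^{1-\nu}$ [15], and $\|E_1\|,\|E_2\|\le\sqrt2$. So $\nabla f$ and $\nabla g$ have Hölder constant at most $2^{(3-\nu)/2}<3$.

Let $\xi_i^*=(n+1-i)\eta\sqrt{2/n}$, and let $\mathbf 1$ denote a vector of ones. Then
$$\nabla\psi(E_1\xi^*)=\nabla\psi(E_2\xi^*)=c\mathbf 1,\qquad E_1^*\mathbf 1+E_2^*\mathbf 1=(1,0,\dots,0).$$
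Hence $x^*=y^*=U\xi^*$ and $\gamma^*=cUE_2^*\mathbf 1$ solve the Lagrangian system. Since $\|\xi^*\|^2\le1/2$ and $\|\gamma^*\|^2\le2$, we have $\|z^*\|\le2$.

Next, suppose that $\xi$ is supported on the first $i\ge1$ coordinates. Then the gradients and proximal points of $f_0$ and $g_0$ at $\xi$ are supported on the first $i+1$ coordinates. For gradients this is immediate. For proximal points, note that the rows of $E_1$, and likewise those of $E_2$, have disjoint supports of at most two consecutive indices. On a support contained in $\{i+1,\dots,n\}$, setting a candidate point to zero increases neither the function nor the distance to $\xi$. The unique proximal point therefore vanishes there.

We now choose $U$ while answering the queries. Fix any unit vector $U_1$. After receiving the $i$-th query point $v_i$, choose $U_{i+1}$ orthogonal to $U_1,\dots,U_i$ and $v_1,\dots,v_i$. All later columns will also be orthogonal to these vectors, so $U^*v_i$ is supported on the first $i$ coordinates. We have
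$$\operatorname{prox}_{sf}(v)=v+U\big(\operatorname{prox}_{sf_0}(U^*v)-U^*v\big),$$
and similarly for $g$. Thus the answer to the $i$-th query depends only on $U_1,\dots,U_{i+1}$.

After the method outputs $(x,y,\gamma)$, choose each remaining column orthogonal to the earlier columns, to all query points, and to $x$ and $y$. This is possible because $(n-1)+k+2<2n$. The remaining columns include $U_n$, because $k+1<n$.

Finally, $E_1\mathbf 1=0$, $E_2\mathbf 1=(0,\dots,0,1)$ and $(U^*y)_n=0$. Therefore
$$\langle U\mathbf 1,\nabla f(x)+\nabla g(y)\rangle=-c.$$
The first two blocks of $r$ sum to $\nabla f(x)+\nabla g(y)$. Hence
$$\|r\|\ge\frac{c}{\sqrt{2n}}=2^{-\nu}n^{-(1+\nu)}\ge\tfrac12(k+3)^{-(1+\nu)}.\qquad\square$$

## 4 Conclusions

With regularization and penalty cycles, the pointwise complexity of the inexact proximal generalized ADMM is governed by the smaller of the primal and dual near-optimal sets. When the Lagrangian system is solvable, the bound $\mathcal O(1/\rho^2)$ of [2] becomes $o(1/\rho)$ on each instance and $\mathcal O(\rho^{-1/2}\log^2(1/\rho))$ for almost every right-hand side. We have not determined whether the logarithms are necessary, or whether Corollary 3.1 extends to growth around a set of solutions. The cost of the inner solver, which may depend on the penalty, and the numerical behavior of the method remain to be studied.

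## A Proof of Proposition 2.1

The first lemma follows the computations in [2, Appendix A]. Positive definiteness of $H$ makes the auxiliary sequence used there unnecessary.

**Lemma A.1.** *Every basic step satisfies*
$$M(z-z^+)\in T_t(\tilde z)+e,\qquad\|\tilde z-z\|_M^2-\|\tilde z-z^+\|_M^2\ge\kappa^{-1}\|\tilde z-z\|^2.$$

*Proof.* Put $d=\tilde\gamma-\gamma$ and $w=\beta B(y^+-y)$. By (7), $\gamma-\gamma^+=w-\alpha d$ and $\tilde\gamma-\gamma^+=w+(1-\alpha)d$. The three blocks of $M(z-z^+)$ are therefore
$$v,\qquad H(y-y^+)+B^*(\gamma^+-\tilde\gamma),\qquad\frac{w-d}\beta=A\tilde x+By^+-b+e_\gamma.$$
The optimality condition of (6) is
$$0\in t\,\partial g(y^+)+e_y-B^*\gamma^++H(y^+-y).$$
Together with (5), this proves the inclusion.

From (3),
$$\|\tilde z-z\|_M^2=\frac{\|\tilde x-x\|^2}\beta+\|y^+-y\|_H^2+\frac{\|w\|^2+2(1-\alpha)\langle w,d\rangle+\|d\|^2}{\alpha\beta},$$
$$\|\tilde z-z^+\|_M^2=\frac{\|\tilde x-x+\beta v\|^2}\beta+\frac{\|w+(1-\alpha)d\|^2}{\alpha\beta}.$$
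By (5), the difference of these expressions is at least
$$\frac{1-\tau_2}\beta\|\tilde x-x\|^2+\|y^+-y\|_H^2+\frac{2-\alpha-\tau_1}\beta\|d\|^2.$$
The inequality now follows from (4). □

**Lemma A.2.** *Let $\lambda\ge\kappa$, let $\zeta_0$ be any point, and put $p=(I+\lambda T_t)^{-1}\zeta_0$. A basic step at $z$ with scale $t$ and shift $(z-\zeta_0)/\lambda$ satisfies*
$$\|z^+-p\|_M^2\le\Big(1-\frac1{\kappa\lambda}\Big)\|z-p\|_M^2.$$

*Proof.* We have $(\zeta_0-p)/\lambda\in T_t(p)$. By Lemma A.1, also $M(z-z^+)-(z-\zeta_0)/\lambda\in T_t(\tilde z)$. Monotonicity gives
$$2\langle M(z-z^+),\tilde z-p\rangle\ge\frac2\lambda\langle z-p,\tilde z-p\rangle\ge\frac{\|z-p\|^2-\|\tilde z-z\|^2}\lambda.$$
Using Lemma A.1 again, and then (4),
$$\begin{aligned}\|z^+-p\|_M^2-\|z-p\|_M^2&=\|\tilde z-z^+\|_M^2-\|\tilde z-z\|_M^2-2\langle M(z-z^+),\tilde z-p\rangle\\&\le\Big(\frac1\lambda-\frac1\kappa\Big)\|\tilde z-z\|^2-\frac{\|z-p\|^2}\lambda\le-\frac{\|z-p\|_M^2}{\kappa\lambda}.\qquad\square\end{aligned}$$

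**Proof of Proposition 2.1(a).** Let $\zeta_0=S_t\bar z$ and $p=S_tJ_{\lambda,t}\bar z$. Lemma A.2 and (4) give
$$\|\zeta_n-p\|^2\le\kappa^2\exp\Big(-\frac n{\kappa\lambda}\Big)\|\zeta_0-p\|^2\le\delta^2\|\zeta_0-p\|^2.$$
Dividing by $\max\{1,t\}^2$ proves the claim. □

**Proof of Proposition 2.1(b).** The inclusion is contained in Lemma A.1. Apply Lemma A.2 with $\zeta_0=z$, $t=1$ and $\lambda=\kappa$, so that the shift is zero and $p=J_{\kappa,1}z$. It gives $\|z-z^+\|_M\le2\|z-p\|_M$. Hence, by (4),
$$\|r\|\le\sqrt\kappa\,\|z-z^+\|_M\le2\kappa\|z-p\|.\qquad\square$$
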